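# Fast Rates for Unbounded Losses: A Short Proof without Information Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the excess risk bounds of Grünwald and Mehta for unbounded, possibly heavy-tailed losses. A single inequality between real numbers covers the strong central, $v$-central and $v$-PPC conditions, combined with a witness condition with an arbitrary threshold function. The generalized reversed information projection (GRIP), on which the original heavy-tailed bound rests, is replaced by one explicit mixture. All constants are at least as good as the original ones, and under the $v$-PPC condition the range of admissible learning rates doubles.

**Keywords:** fast rates, PAC-Bayes, witness condition, central condition, pseudoprobability convexity.

## 1. Introduction

When losses are unbounded, both tails of the excess loss can obstruct learning. A heavy lower tail lets a poor predictor look good by chance, and a heavy upper tail lets it incur its risk on outcomes that the sample never shows. Grünwald and Mehta (2020; GM from now on) proved that one condition on each tail suffices. For the upper tail they use a *witness* condition. For the lower tail they use the *central* condition or the weaker *pseudoprobability convexity* (PPC) condition of Van Erven et al. (2015), either of which may hold with a slack $\epsilon$. Their main result is that every learning algorithm then satisfies

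$$
\text{excess risk}\ \le\ \text{constant}\cdot(\text{information complexity}+\epsilon). \tag{1}
$$

This holds with exponentially high probability under the central condition (their Theorems 14 and 22), and in expectation under the PPC condition (their Theorem 29). Apart from a standard PAC-Bayesian step, their proof has two demanding parts.

**1. Comparing divergences.** To relate the excess risk to a Hellinger-type quantity, GM prove that a certain ratio of functions is monotone. They do so by studying its crossings with a second ratio, and then estimate its derivative (their Appendix C). We integrate a first-order linear identity instead.

**2. Finding a comparator.** Under the PPC condition, GM construct the GRIP as an $L_1$ limit, following Li (1999), and show that it satisfies a central condition by appeal to a theorem of Van Erven et al. (2015). They then introduce a further projection for each predictor, transfer the witness condition to these "mini-GRIPs", and compare the two kinds of projection (their Appendices E and G). We need none of these steps. Our comparator is given by a formula, and the only property required of it is an identity that follows from that formula.

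### 1.1 Overview and Main Idea

Section 2 fixes the setting. Section 3 proves the known PAC-Bayesian step, Section 4 the elementary inequality, and Section 5 the risk bounds. Section 6 discusses related work. The proofs use only calculus, Tonelli's theorem, and the inequalities of Jensen and Markov.

**Why no projection is needed.** The GRIP is a comparator that works against every predictor at once. A bound in expectation asks for less: the comparator only has to work on average over the predictors that the algorithm outputs. For a fixed distribution over predictors, the mix loss of that distribution does this automatically. The difficulty is that the witness condition refers to the risk minimizer $f^*$, and not to the new comparator. Lemma 3 allows any change of comparator at the price of one extra term, and this term cancels once the mixture gives the right weight to $f^*$.

**Scope.** We obtain GM's Theorems 14, 22 and 29 in full. We also derive their extension to unbounded risk, Theorem 31, with two small corrections to its statement; Appendix A shows that the uncorrected assertions fail. We do not revisit their metric convergence result (Theorem 10) or their examples.

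## 2. Setting and Global Assumptions

Let $Z,Z_1,\dots,Z_n$ be i.i.d. with law $P$, and let $\mathbf E$ without a subscript denote expectation over these variables. A predictor $f\in\mathcal F$ suffers loss $\ell_f(z)\in(-\infty,\infty]$, jointly measurable in $(f,z)$. We assume that each $\ell_f$ has an integrable negative part and that a risk minimizer $f^*\in\mathcal F$ with finite risk exists. Both properties follow from GM's standing assumptions, including those for log loss. After discarding a null set, $\ell_{f^*}$ is finite. The excess loss and excess risk are

$$
L_f=\ell_f-\ell_{f^*},\qquad R(f)=\mathbf E[L_f(Z)]\ge0 .
$$

A learning algorithm has a prior $\Pi_0$ on $\mathcal F$ and outputs a sample-dependent distribution $\Pi_n$, with jointly measurable density $\pi_n=d\Pi_n/d\Pi_0$. Its *information complexity* at learning rate $\eta>0$ is

$$
\mathrm{IC}_{n,\eta}=\mathbf E_{f\sim\Pi_n}\left[\frac1n\sum_{i=1}^nL_f(Z_i)+\frac{\log\pi_n(f)}{\eta n}\right],
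$$

that is, the empirical excess loss plus $\mathrm{KL}(\Pi_n\|\Pi_0)/(\eta n)$. The *average output* of the algorithm is the nonrandom distribution

$$
Q(A)=\mathbf E[\Pi_n(A)].
$$

Following GM, we write $U\trianglelefteq_\gamma V$ if $\mathbf E[e^{\gamma(U-V)}]\le1$. This exponential stochastic inequality (ESI) implies $\mathbf E[U-V]\le0$ and $\Pr(U\ge V+t/\gamma)\le e^{-t}$. It is preserved when $U$ is decreased, and it is equivalent to $CU\trianglelefteq_{\gamma/C}CV$ for any $C>0$.

Finally, let

$$
h_\eta(x)=\frac{1-e^{-\eta x}}{\eta},\qquad x\in(-\infty,\infty].
$$

This function is increasing and bounded above by $1/\eta$.

## 3. The PAC-Bayesian Step

The following lemma is a form of the bound of Zhang (2006), with the comparator's loss $\ell_{f^*}$ lowered by a function $b$. It is not new; we prove it to keep the paper self-contained.

**Lemma 1.** *Let $b$ be a fixed, real-valued, $P$-integrable function, and put $r(f)=\mathbf E[h_\eta(L_f+b)]$. If $\mathbf E_{f\sim Q}[r(f)]>-\infty$, then*

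$$
\mathbf E_{f\sim\Pi_n}[r(f)]\ \trianglelefteq_{\eta n}\ \mathrm{IC}_{n,\eta}+\frac1n\sum_{i=1}^nb(Z_i).
$$

*In particular, $\mathbf E_{f\sim Q}[r(f)]\le\mathbf E[\mathrm{IC}_{n,\eta}]+\mathbf E[b]$.*

**Proof.** Let $W_f=\eta n\,r(f)-\eta\sum_i(L_f+b)(Z_i)$. If $r(f)=-\infty$, then $e^{W_f}=0$. Otherwise independence gives

$$
\mathbf E[e^{W_f}]=\bigl(e^{\eta r(f)}(1-\eta r(f))\bigr)^n\le1 .
$$

By Tonelli's theorem,

$$
\mathbf E\,\mathbf E_{f\sim\Pi_n}\bigl[e^{W_f-\log\pi_n(f)}\bigr]\le\mathbf E_{f\sim\Pi_0}\mathbf E[e^{W_f}]\le1 .
$$

Jensen's inequality moves $\mathbf E_{f\sim\Pi_n}$ into the exponent, which gives the ESI. The last display also shows that $W_f-\log\pi_n(f)$ has an integrable positive part. Since $r$ and $b$ are integrable, no expression $\infty-\infty$ arises. ∎

## 4. The Witness Condition and a Pointwise Inequality

**Definition 2 (Witness condition; GM).** Let $c\in(0,1]$ and let $\tau:[0,\infty)\to(0,\infty)$ be measurable. The *$(\tau,c)$-witness condition* holds if every $f\in\mathcal F$ has $R(f)<\infty$ and

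$$
\mathbf E\bigl[L_f\,\mathbf 1\{L_f\le\tau(R(f))\}\bigr]\ge c\,R(f).
$$

When $\tau\equiv u$, it is called the *$(u,c)$-witness condition*.

We use only the following consequence, which holds because $\tau$ is positive:

$$
\mathbf E\bigl[L_f\wedge\tau(R(f))\bigr]\ge c\,R(f). \tag{2}
$$

The next lemma connects the truncated loss in (2) to the function $h_\eta(L_f+b)$ in Lemma 1. Its constant does not depend on $b$.

**Lemma 3.** *Let $0<\eta<\bar\eta$ and $u>0$, and put $\lambda=\dfrac{1-\eta/\bar\eta}{1+\eta u}\in(0,1)$. For all $x\in(-\infty,\infty]$ and $b\in\mathbb R$,*

$$
h_\eta(x+b)\ \ge\ \lambda\,(x\wedge u)+(1-\lambda)\,h_{\bar\eta}(x+b)+\lambda\,h_{\bar\eta}(b). \tag{3}
$$

**Proof.** Let $D=h_\eta-h_{\bar\eta}$. Then $D(0)=0$, and $D'(t)=e^{-\eta t}-e^{-\bar\eta t}$ has the sign of $t$. So $D$ is nonnegative on $\mathbb R$ and increasing on $[0,\infty)$. Direct substitution gives

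$$
D'(t)+\eta D(t)=(1-\eta/\bar\eta)\,(1-e^{-\bar\eta t}). \tag{4}
$$

By continuity we may take $x$ finite. Put $y=x+b$, $w=x\wedge u$ and $s=(y-w)\vee0$. Since $b\le y-w$, and since $1-e^{-\bar\eta t}\le0$ for $t\le0$, we have, with oriented integrals,

$$
w-h_{\bar\eta}(y)+h_{\bar\eta}(b)\ \le\ \int_{y-w}^{y}(1-e^{-\bar\eta t})\,dt\ \le\ \int_{s}^{y}(1-e^{-\bar\eta t})\,dt\ =\ \frac{D(y)-D(s)+\eta\int_s^yD(t)\,dt}{1-\eta/\bar\eta},
$$

where the equality is (4).

If $y\le s$, then $\int_s^yD\le0$. Otherwise $[s,y]$ is an interval in $[0,\infty)$ of length at most $u$, on which $D\le D(y)$. In both cases $\int_s^yD\le uD(y)$. As $D(s)\ge0$, the right-hand side is at most $D(y)/\lambda$. Multiplying by $\lambda$ and adding $h_{\bar\eta}(y)$ gives (3). ∎

## 5. Excess Risk Bounds

### 5.1 Definitions and Main Result

**Definition 4 (Central and PPC conditions; Van Erven et al., 2015).** Let $\bar\eta>0$ and $\epsilon\ge0$. The *$\bar\eta$-central condition holds up to $\epsilon$* if

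$$
\mathbf E\bigl[e^{-\bar\eta L_f}\bigr]\le e^{\bar\eta\epsilon}\qquad\text{for all }f\in\mathcal F. \tag{5}
$$

The *$\bar\eta$-PPC condition holds up to $\epsilon$* if

$$
\mathbf E\left[\frac1{\bar\eta}\log\mathbf E_{f\sim M}\bigl[e^{-\bar\eta L_f}\bigr]\right]\le\epsilon\qquad\text{for all distributions }M\text{ on }\mathcal F. \tag{6}
$$

The *strong* central condition is (5) with $\epsilon=0$. The *$v$-central* and *$v$-PPC* conditions require (5) and (6), respectively, with $\bar\eta=v(\epsilon)$ for every $\epsilon$.

As in GM's proofs, the reference predictor in these conditions is $f^*$; Appendix A comments on other choices.

**Theorem 5.** *Suppose that the $(\tau,c)$-witness condition holds. Let $0<\eta<\bar\eta$ and define*

$$
c_u=\frac1c\cdot\frac{1+\eta u}{1-\eta/\bar\eta},\qquad\psi(x)=\frac{x}{c_{\tau(x)}} .
$$

*Then the following hold for every learning algorithm.*

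*(a) Under the $\bar\eta$-central condition up to $\epsilon$,*

$$
\mathbf E_{f\sim\Pi_n}\bigl[\psi(R(f))\bigr]\ \trianglelefteq_{\eta n}\ \mathrm{IC}_{n,\eta}+\epsilon .
$$

*(b) Under the $\bar\eta$-PPC condition up to $\epsilon$,*

$$
\mathbf E\,\mathbf E_{f\sim\Pi_n}\bigl[\psi(R(f))\bigr]\ \le\ \mathbf E[\mathrm{IC}_{n,\eta}]+\epsilon .
$$

**Proof.** Let $\lambda_f$ be the constant of Lemma 3 for $u=\tau(R(f))$, so that $\psi(R(f))=c\lambda_fR(f)$. For a function $b$ to be chosen, define $r$ as in Lemma 1 and put

$$
S_f=(1-\lambda_f)\,h_{\bar\eta}(L_f+b)+\lambda_f\,h_{\bar\eta}(b).
$$

Apply Lemma 3 to $L_f(Z)$ and $b(Z)$. All terms are bounded above, so we may take expectations. By (2),

$$
r(f)\ \ge\ \psi(R(f))+\mathbf E[S_f]\qquad\text{for every }f. \tag{7}
$$

(a) Take $b\equiv\epsilon$. Condition (5) says that $\mathbf E[h_{\bar\eta}(L_f+\epsilon)]\ge0$, and clearly $h_{\bar\eta}(\epsilon)\ge0$. Hence $r(f)\ge\psi(R(f))\ge0$, and Lemma 1 gives the claim.

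(b) Draw $f$ from the average output $Q$, and then replace it by $f^*$ with probability $\lambda_f$. Let $M$ be the law of the result, and take

$$
b(z)=\frac1{\bar\eta}\log\mathbf E_{g\sim M}\bigl[e^{-\bar\eta L_g(z)}\bigr].
$$

Since $L_{f^*}=0$, we have $b\ge\bar\eta^{-1}\log\mathbf E_{f\sim Q}[\lambda_f]>-\infty$. By (6), $\mathbf E[b]\le\epsilon$. So $b$ is integrable, and we discard the null set on which it is infinite. For every remaining $z$, the definitions of $M$ and $b$ give

$$
\mathbf E_{f\sim Q}[S_f(z)]=\mathbf E_{g\sim M}\bigl[h_{\bar\eta}(L_g(z)+b(z))\bigr]=\frac{1-e^{-\bar\eta b(z)}\,\mathbf E_{g\sim M}[e^{-\bar\eta L_g(z)}]}{\bar\eta}=0 .
$$

Because $S_f\le1/\bar\eta$, Tonelli's theorem yields $\mathbf E_{f\sim Q}\mathbf E[S_f]=0$. Averaging (7) over $Q$ and then applying Lemma 1, we get

$$
0\le\mathbf E_{f\sim Q}[\psi(R(f))]\le\mathbf E_{f\sim Q}[r(f)]\le\mathbf E[\mathrm{IC}_{n,\eta}]+\epsilon .\qquad∎
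$$

GM's bounds now follow by evaluating $\psi$ for particular choices of $\tau$.

### 5.2 Bounded Excess Risk

**Corollary 6.** *Let $0<\eta<\bar\eta$. Suppose that the $(u,c)$-witness condition holds, and let $C\ge c_u$. Then*

$$
\text{under (5):}\qquad\mathbf E_{f\sim\Pi_n}[R(f)]\ \trianglelefteq_{\eta n/C}\ C\,(\mathrm{IC}_{n,\eta}+\epsilon), \tag{8}
$$

$$
\text{under (6):}\qquad\mathbf E\,\mathbf E_{f\sim\Pi_n}[R(f)]\ \le\ C\,(\mathbf E[\mathrm{IC}_{n,\eta}]+\epsilon). \tag{9}
$$

*If instead the $(\tau,c)$-witness condition holds with $\tau$ non-increasing, then under (5), for every $t>0$,*

$$
\mathbf E_{f\sim\Pi_n}[R(f)]\ \trianglelefteq_{\eta n/c_{\tau(t)}}\ t+c_{\tau(t)}\,(\mathrm{IC}_{n,\eta}+\epsilon). \tag{10}
$$

**Proof.** In the first case $\psi(x)\ge x/C$. In the second case $\psi(x)\ge(x-t)/c_{\tau(t)}$: for $x\le t$ the right-hand side is nonpositive, and for $x>t$ we have $c_{\tau(x)}\le c_{\tau(t)}$. Apply Theorem 5 and rescale. ∎

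The correspondence with GM is as follows, with $\bar\eta=v(\epsilon)$ in the last two items.

- Their Theorem 14 consists of (8) and (10) with $\epsilon=0$ and $C=c_u$.
- Their Theorem 22 is (8) with $C=c_{u+\epsilon}$. The smaller constant $c_u$ suffices.
- Their Theorem 29 is (9) with $\eta<\bar\eta/2$ and $C=\frac1c\cdot\frac{1+2\eta u}{1-2\eta/\bar\eta}$. Again $c_u$ suffices, and every $\eta<\bar\eta$ is allowed.

### 5.3 Unbounded Excess Risk

**Corollary 7.** *Let $0<\eta<\bar\eta$, and suppose that the $(\tau,c)$-witness condition holds with $\tau(x)=u(1\vee x)$.*

*(a) Assume (6) and put $B=c_u(\mathbf E[\mathrm{IC}_{n,\eta}]+\epsilon)$. A deterministic estimator $\hat f$ satisfies $R(\hat f)\le B/\delta$ with probability at least $1-\delta$, provided that $B/\delta\le1$. For a general algorithm, let $\eta,\bar\eta,\epsilon$ vary with $n$ so that $B=B_n\to0$. Then for every sequence $a_n\to\infty$,*

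$$
\Pi_n\bigl(\{f:R(f)>a_nB_n\}\bigr)\to0\quad\text{in probability}.
$$

*(b) Assume (5). Let $\hat f$ be deterministic, let $\Pr(\mathrm{IC}_{n,\eta}>K)\le\delta$, and let $t>0$. Then*

$$
R(\hat f)\le c_u\Bigl(K+\epsilon+\frac{t}{\eta n}\Bigr)
$$

*with probability at least $1-\delta-e^{-t}$, provided that the right-hand side is at most $1$.*

**Proof.** We have $c_{\tau(x)}\le(1\vee x)\,c_u$, and therefore $\psi(x)\ge(1\wedge x)/c_u$.

(a) Theorem 5(b) and Markov's inequality give $\mathbf E[\Pi_n(R\ge t)]\le B/(1\wedge t)$ for all $t>0$. If $B=0$, then $R=0$ almost surely under $Q$, and both claims follow. Otherwise take $t=B/\delta$ and $t=a_nB_n$, respectively.

(b) By Theorem 5(a), $1\wedge R(\hat f)<c_u(\mathrm{IC}_{n,\eta}+\epsilon+t/(\eta n))$ outside an event of probability at most $e^{-t}$. Intersect with the event $\{\mathrm{IC}_{n,\eta}\le K\}$. ∎

Appendix A compares this corollary with GM's Theorem 31.

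## 6. Discussion and Related Work

**Comparisons of divergences.** For $b=0$ and $x\le u$, Lemma 3 is the inequality behind GM's "bounded part" lemma. Both the function $D$ and the constant $c_u$ come from their paper. Their result in turn extends bounds for bounded likelihood ratios by Haussler and Opper (1997) and Birgé and Massart (1998); see also Sason and Verdú (2016). GM's monotonicity argument also identifies the exact extremal ratio, which their risk bounds do not use and which we do not recover. Our additions are the proof through (4) and the free variable $b$.

**Comparators and mixtures.** The choice $b\equiv\epsilon$ in Theorem 5(a) is GM's. Mixing a candidate with the optimal predictor is a familiar device in likelihood theory (Van de Geer, 1993), and it also underlies the mini-GRIP. There the mixing weight solves an optimization problem, whereas here it is the explicit number $\lambda_f$. The average output $Q$ is known in PAC-Bayesian theory as the prior that minimizes the expected KL term (Catoni, 2007). We use it to build the comparator, and we leave the prior arbitrary.

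**Later treatments.** Wu et al. (2022) use the central and witness conditions, with GM's constant, to obtain mutual information bounds. Grünwald, Pérez-Ortiz and Mhammedi (2023) recover the central case of (1), up to constants, within a general calculus of ESIs. Kaji (2026) gives short comparisons between the standard KL divergence and Hellinger distance for unbounded likelihood ratios; in our notation this is well-specified log loss with $\bar\eta=1$ and $\eta=1/2$. Larsson, Ramdas and Ruf (2025) construct reverse information projections without assumptions, using a Komlós-type lemma. We know of no earlier proof of the PPC bound (9) that avoids such a projection.

**What the PPC condition contributes.** The proof invokes (6) once, for the single distribution $M$. For a given algorithm, the slack $\epsilon$ in Theorem 5(b) can therefore be replaced by $\mathbf E[b]$, which involves only $f^*$ and the predictors that the algorithm outputs. It would be interesting to know whether this improves rates for models in which the worst mixtures are supported far from $f^*$.

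## References

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4(3):329–375, 1998.

O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes–Monograph Series 56, 2007.

T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16:1793–1861, 2015.

S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *The Annals of Statistics*, 21(1):14–44, 1993.

P. D. Grünwald and N. A. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *Journal of Machine Learning Research*, 21:1–80, 2020. arXiv:1605.00252.

P. D. Grünwald, M. F. Pérez-Ortiz, and Z. Mhammedi. Exponential stochastic inequality. arXiv:2304.14217, 2023.

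D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *The Annals of Statistics*, 25(6):2451–2492, 1997.

T. Kaji. The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860, 2026.

M. Larsson, A. Ramdas, and J. Ruf. The numeraire e-variable and reverse information projection. arXiv:2402.18810, version of 2025.

Q. (J.) Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 62(11):5973–6006, 2016.

X. Wu, J. H. Manton, U. Aickelin, and J. Zhu. Fast rate generalization error bounds: variations on a theme. arXiv:2205.03131, 2022.

T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 52(4):1307–1321, 2006.

## Appendix A. Comparison with the Original Statements

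Nothing in this appendix is used in the proofs above.

### A.1 The Reference Predictor

GM's definitions allow any $\tilde f\in\mathcal F$ in place of $f^*$ in (5) and (6). For (6) this makes no difference, because $\mathbf E[\ell_{f^*}]\le\mathbf E[\ell_{\tilde f}]$. For (5), their proofs take $\tilde f=f^*$.

If (5) holds relative to some other $\tilde f$, then $0\le R(\tilde f)\le\epsilon$ by Jensen's inequality, and the proof of Theorem 5(a) applies with $b=\epsilon-L_{\tilde f}$. It gives the same ESI, with the empirical losses in $\mathrm{IC}_{n,\eta}$ measured against $\tilde f$.

### A.2 Theorem 31

That theorem assumes $u\ge1$, $\eta_n<v(\epsilon_n)/2$ with $v$ bounded, $\epsilon_n\to0$, and $\mathbf E[\mathrm{IC}]\to0$. Its leading constants are all at least our $c_u$, since $u(1+\eta)\ge1+\eta u$. Also, $c_u$ stays bounded, so $B_n\to0$. Its finite-sample assertions concern those $n$ and $\delta$ for which the stated bound is at most $1$.

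**Deterministic estimators under PPC.** This assertion follows directly from Corollary 7(a).

**Deterministic estimators under the central condition.** GM take an upper bound $\overline{\mathrm{IC}}\ge\mathrm{IC}$ and a number $C_{n,\delta}>2\log(2/\delta)$ with $\Pr(\overline{\mathrm{IC}}\ge C_{n,\delta}\mathbf E[\overline{\mathrm{IC}}])\le\delta$. Corollary 7(b), with $K=C_{n,\delta}\mathbf E[\overline{\mathrm{IC}}]$ and $t=2C_{n,\delta}$, yields

$$
R(\hat f)\le c_u\,C_{n,\delta}\Bigl(\mathbf E[\overline{\mathrm{IC}}]+\epsilon_n+\frac{2}{n\eta_n}\Bigr).
$$

This implies their bound. The failure probability is at most $\delta+(\delta/2)^4$, where they state $\delta$. The following example shows that some extra term is needed.

*Example 1.* Let $Z$ be uniform on $[0,1]$. Take $\ell_{f^*}=0$, $\ell_g=\mathbf 1\{Z>1/2\}$ and $\ell_{f_k}\equiv k^{-1/2}$ for $k\ge1$, with prior masses $1/4$, $1/4$ and $1/(2k(k+1))$. The hypotheses hold with $u=1$, $c=1/2$, $v\equiv4$, $\eta_n=1$ and $\epsilon_n=0$, and GM's leading constant is $8$.

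Fix $\delta=10^{-3}$. The estimator outputs $f_n$ if $Z_1\le\delta$. Otherwise it outputs $g$ if all $Z_i\le1/2$, and $f^*$ if not. Then $\mathrm{IC}\sim n^{-1/2}$ on $\{Z_1\le\delta\}$, and $\mathrm{IC}=(\log4)/n$ elsewhere. For large $n$ we may therefore take $\overline{\mathrm{IC}}=\mathrm{IC}$ and $C_{n,\delta}=3\log(2/\delta)$.

GM's bound is then asymptotic to $24\,\delta\log(2/\delta)\,n^{-1/2}<0.2\,n^{-1/2}$. For large $n$ it is violated whenever the output is $f_n$ or $g$, and this event has probability strictly greater than $\delta$.

**General algorithms.** Given $\overline{\mathrm{IC}}\ge a_n\mathrm{IC}$ with $a_n\to\infty$, GM assert concentration at a radius proportional to $\mathbf E[\overline{\mathrm{IC}}]+\epsilon_n$. Corollary 7(a) gives the radius $c_u(\mathbf E[\overline{\mathrm{IC}}]+a_n\epsilon_n)$. It also gives their radius whenever $\mathbf E[\overline{\mathrm{IC}}]>0$ and $\epsilon_n=o(\mathbf E[\overline{\mathrm{IC}}])$, because then $B_n=o(\mathbf E[\overline{\mathrm{IC}}])$. Without some such qualification the assertion fails.

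*Example 2.* Let $Z$ be a uniform random sign, and let $\mathcal F=\{f^*,g\}$ with $\ell_{f^*}=0$ and $\ell_g=Z$. Both excess risks are zero, and the witness condition holds with $u=1$. Since $\cosh t\le e^{t^2/2}$, condition (5) holds with $\bar\eta=v(\epsilon)=\epsilon\wedge1$, and so does (6) by Jensen's inequality.

Take $\epsilon_n=n^{-1/2}$, $\eta_n=\epsilon_n/4$, the uniform prior, and $\pi_n(f)\propto\exp(-\eta_n\sum_i\ell_f(Z_i))$. Then

$$
\mathbf E[\mathrm{IC}]=-\frac1{\eta_nn}\,\mathbf E\Bigl[\log\cosh\Bigl(\frac{\eta_n}2\sum_iZ_i\Bigr)\Bigr]\in[-\eta_n/8,\,0).
$$

If $\overline{\mathrm{IC}}=a_n\mathrm{IC}$ and $a_n$ grows fast enough, then $\mathbf E[\overline{\mathrm{IC}}]+\epsilon_n<0$. The posterior mass outside that radius is then $1$ for every $n$.
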